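\documentclass[a4paper,onecolumn,notitlepage,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Periodic Coupling identifies Connected Undirected Networks\\
of Second-order Kuramoto Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modulating the overall coupling of an oscillator network excites parametric
resonances, which reflect its Laplacian spectrum. We prove that for sinusoidal
interactions the same experiment contains the entire network. Identical damped
second-order Kuramoto oscillators are released at rest from random phases with a
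compactly supported density, and their coupling is modulated at one arbitrary
frequency with arbitrary non-zero depth. The ensemble average of the total squared
amplitude, as a function of time and of the initial spread, then determines every
connected undirected network with non-negative weights, up to a relabelling of the
nodes. No node is addressed individually, no genericity of the network is assumed,
and neither its size nor the initial distribution has to be known. The proof rests
on the differential Galois theory of the Mathieu equation. For uniform initial
phases, one generic exact value of the response separates all connected unweighted
graphs, and $n(n-1)+1$ such values determine a weighted network of $n$ nodes. No
fixed order of the weakly non-linear expansion suffices. If all weak modulation
waveforms are available, the oscillators may also have unknown individual natural
frequencies and damping coefficients.
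\end{abstract}

\maketitle

\section{Introduction}

The collective behaviour of coupled oscillators, from chemical arrays to power
grids, depends on the network through which they interact \cite{Rodrigues,Dorfler}.
This network is often unknown and has to be inferred from the dynamics. The task is
hardest when single units can be neither driven nor observed, so that one can only
change a global parameter and record a macroscopic signal.

Methods that reconstruct all edges typically use data resolved by node
\cite{Timme,TimmeCasadiego}. With few sensors one usually settles for less. Mauroy
and Hendrickx recover the Laplacian spectrum from sparse measurements \cite{Mauroy},
but different graphs may have the same spectrum \cite{GodsilMcKay}. Macroscopic
signals have been used to infer coupling strengths and frequency distributions
\cite{Choi,Kim}. Non-linearity is known to reduce the number of sensors needed to
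identify the interactions on a given graph \cite{Vizuete}, while obstacles to
telling partially observed Kuramoto networks apart are studied in Ref.~\cite{Gill}.

A related line of work follows Kac's question about the shape of a drum \cite{Kac}
and looks for physical quantities that characterize a graph. Quantum many-body
spectra separate many cospectral graphs \cite{Rudolph,Vinci}, and Ref.~\cite{Vinci}
left open whether the spectrum of its quantum Ising model separates all graphs.
Spectra of a bounded number of excitations do not \cite{Alzaga}. For drums
themselves, non-linearity has recently been used to recover the shape \cite{Drum}.

Baumann, Sokolov and Tyloo \cite{BST} showed that a periodic modulation of the
overall coupling turns the Laplacian modes of a second-order network into parametric
oscillators. They detected the resonances in the time-integrated squared amplitude
$\cA$, averaged over random initial conditions, both for linear and for Kuramoto
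coupling. They closed by suggesting that such global probing might reveal features
of the network. This raises the question of how much of the network is contained in
$\cA$.

In this paper we show that for Kuramoto coupling all of it is. For identical damped
oscillators and any fixed sinusoidal modulation, the dependence of $\cA$ on the
observation time and the initial spread determines every connected undirected network
with non-negative weights, up to isomorphism (Theorem~\ref{thm:main}). This includes
highly symmetric and cospectral networks, which arguments for generic weights do not
reach. For the observable and the initial distribution of Ref.~\cite{BST}, $\cA$ is
invariant under relabelling, so it is a complete isomorphism invariant. The squared
Kuramoto order parameter serves equally well. These are uniqueness results for exact
ensemble averages, and we do not provide an efficient reconstruction algorithm.

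The proof has two parts. First, the weakly non-linear response is a series of
iterated integrals of Mathieu functions, and we show that its terms cannot cancel.
One sinusoid therefore acts as a universal input, in the spirit of
Refs.~\cite{Sussmann,SWM}. This part builds on known ideas: the Galois group of a
single Mathieu equation \cite{Acosta}, Kolchin's method for the independence of
several equations \cite{Kolchin,Katz}, the Galois theory of higher variational
equations \cite{MRS}, and a criterion for the independence of iterated integrals
\cite{DDMS}. Second, we recombine the separated terms so that the random initial
conditions drop out and the incidence pattern of the edges remains. That random
initial states help to distinguish graphs is also known for graph neural networks
\cite{Abboud}.

Section~\ref{sec:theory} introduces the model and proves the main theorem. In
Sec.~\ref{sec:results} we treat finitely many measurements and show that the
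non-linear order needed in the worst case grows at least linearly with the network
size. Section~\ref{sec:conclusions} concludes, and App.~\ref{app:het} deals with
non-identical oscillators.

\section{Model and theory}\label{sec:theory}

Throughout, a \emph{network} is a symmetric $n\times n$ matrix $\bA$, $n\ge2$, with
non-negative entries and zero diagonal, whose graph is connected. Two networks are
isomorphic if they differ by a relabelling of the nodes. As in Ref.~\cite{BST}, the
phases $\phi_i\in\R$ obey
\begin{equation}\label{eq:dyn}
\ddot\phi_i+d\,\dot\phi_i=-f(t)\sum_{j=1}^nA_{ij}\sin(\phi_i-\phi_j),
\qquad f(t)=1+h\sin(\omega t).
\end{equation}
They start from $\phi(0)=\sigma\xi$ and $\dot\phi(0)=0$, where $\xi$ is random and
$\sigma$ sets the initial spread. The response of an observable $y$ is
\begin{equation}\label{eq:resp}
\cA(T,\sigma)=\Big\langle\int_0^Ty(\phi(t))\,{\rm d}t\Big\rangle ,
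\end{equation}
with the average taken over $\xi$. An \emph{experiment} is a triple $(\bA,\xi,y)$ in
which
\begin{itemize}
\item $\xi$ is a bounded random vector in $\R^n$ that has a Lebesgue density;
\item $y:\R^n\to\R$ is real analytic, and its quadratic Taylor term at the origin is
$x^TQx$, where $Q$ is positive semi-definite and does not vanish identically on
$\mathbf 1^\perp$.
\end{itemize}
In the \emph{standard experiment} of Ref.~\cite{BST}, the $\xi_i$ are independent and
uniform on $[-1,1]$, and $y(x)=|x|^2$. Another admissible observable is $y=1-R^2$,
where $R=|n^{-1}\sum_je^{ix_j}|$ is the order parameter.

\begin{theorem}\label{thm:main}
Fix any $d,h,\omega>0$. Suppose that two experiments $(\bA,\xi,y)$ and
$(\bA',\xi',y')$, possibly of different sizes, have the same response on a rectangle
$0<T<T_0$, $0<\sigma<\sigma_0$. Then the weighted networks $\bA$ and $\bA'$ are
isomorphic.
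\end{theorem}

The rest of this section contains the proof. We fix two such experiments and call a
quantity \emph{shared} if it takes the same value in both. Formulas are written for
the first experiment.

\subsection{Spectral decomposition}

Let $\epsilon_i$ denote the unit vectors of $\R^n$. For an oriented edge $e=(i,j)$
put $A_e=A_{ij}>0$ and $\delta_e=\epsilon_i-\epsilon_j$. Sums over $e$ include both
orientations of every edge. For an even function $U$ define
\begin{equation}
V_U(x)=\sum_eA_e\,U(\delta_e\cdot x),
\end{equation}
and write $V_k$ when $U$ is the $k$-th power. With the Laplacian $\mathbb L$ of
$\bA$, Eq.~\eqref{eq:dyn} becomes
\begin{equation}\label{eq:vec}
\ddot\phi+d\dot\phi+f\,\mathbb L\phi=-f\,\nabla\mathcal N(\phi),
\qquad
\mathcal N=\sum_{k=4,6,\dots}\frac{(-1)^{k/2+1}}{2\,k!}\,V_k .
\end{equation}

Let $\lambda_1,\dots,\lambda_s$ be the distinct positive numbers that are Laplacian
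eigenvalues of at least one of the two networks, and let $\lambda_0=0$. Let
$\Pi_\alpha$ be the orthogonal projector onto $\ker(\mathbb L-\lambda_\alpha)$, which
may be zero. The mode equation
\begin{equation}\label{eq:mode}
\ddot c+d\dot c+\lambda_\alpha f(t)\,c=0
\end{equation}
has solutions $a_\alpha$ and $b_\alpha$ with initial data $(c,\dot c)=(1,0)$ and
$(0,1)$. They are entire functions of $t$ with Wronskian $e^{-dt}$, and they are the
same for both networks. The linearized system is solved by
\begin{equation}
\Phi_t(x,v)=\sum_{\alpha=0}^s\Pi_\alpha\big(a_\alpha(t)x+b_\alpha(t)v\big).
\end{equation}
We vary the constants by setting $\phi=\Phi_t(x,v)$ and
$\dot\phi=(\partial_t\Phi_t)(x,v)$. This gives
\begin{equation}\label{eq:ham}
\dot x=\partial_vH,\qquad\dot v=-\partial_xH,\qquad
H=e^{dt}f(t)\,\mathcal N\big(\Phi_t(x,v)\big),
\end{equation}
with $(x,v)=(\sigma\xi,0)$ at $t=0$.

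The function $\mathcal N$ does not depend on the mode $\alpha=0$. A \emph{letter} is a
pair $\ell=(j,j')$ of multi-indices in $\mathbb N_0^s$ with $|\ell|=|j|+|j'|\ge4$.
Expanding $\mathcal N\circ\Phi_t$ in the $a_\alpha$ and $b_\alpha$, regarded as
indeterminates, yields
\begin{equation}\label{eq:letters}
H=\sum_\ell u_\ell(t)H_\ell(x,v),\qquad
u_\ell=e^{dt}f\prod_{\alpha=1}^sa_\alpha^{j_\alpha}b_\alpha^{j'_\alpha},
\end{equation}
where $H_\ell$ is a homogeneous polynomial of degree $|\ell|$. The operator
$X_\ell=\partial_vH_\ell\cdot\partial_x-\partial_xH_\ell\cdot\partial_v$ raises
degrees by $|\ell|-2$. For a word $w=\ell_1\cdots\ell_r$ put
$X_w=X_{\ell_1}\cdots X_{\ell_r}$, $\|w\|=\sum_i(|\ell_i|-2)$ and
\begin{equation}
I_w(t)=\int_{0<t_1<\dots<t_r<t}u_{\ell_1}(t_1)\cdots u_{\ell_r}(t_r)\,
{\rm d}t_1\cdots{\rm d}t_r ,
\end{equation}
with $I_w=1$ for the empty word. Iterating the integral form of Eq.~\eqref{eq:ham}
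gives the Chen--Fliess series \cite{Fliess}. If $y_k$ is the Taylor term of $y$ of
degree $k$, the Taylor series of $\partial_T\cA(t,\sigma)$ at $\sigma=0$ is therefore
\begin{equation}\label{eq:series}
\sum_w\sum_{k\ge0}\sigma^{k+\|w\|}\,I_w(t)\,
\big\langle\big[X_w(y_k\circ\Phi_t)\big](\xi,0)\big\rangle .
\end{equation}
Each power of $\sigma$ involves finitely many words. Its coefficient is entire in $t$,
and hence shared for all $t$.

\subsection{Independence of the parametric oscillators}

We now show that the individual terms of Eq.~\eqref{eq:series} are shared. Put
$E=e^{-dt/2}$. The substitution $c=Eq$ turns Eq.~\eqref{eq:mode} into the Mathieu
equation
\begin{equation}\label{eq:mathieu}
\ddot q+\big(\lambda_\alpha f(t)-d^2/4\big)q=0,\qquad\alpha=1,\dots,s .
\end{equation}
Its coefficients lie in the field $K=\C(z)$, where $z=e^{i\omega t}$, because
$f=1+\eta z-\eta z^{-1}$ with $\eta=h/(2i)$.

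For $m\in\mathbb N_0^s$, let $\mathcal P_m$ be the space of polynomials in
$q_1,p_1,\dots,q_s,p_s$ with coefficients in $K$ that are homogeneous of degree
$m_\alpha$ in each pair $(q_\alpha,p_\alpha)$. Write
$q^m=\prod_\alpha q_\alpha^{m_\alpha}$. The time derivative along solutions of
Eqs.~\eqref{eq:mathieu}, with $p_\alpha=\dot q_\alpha$, is
\begin{equation}
D=\partial_t+\sum_\alpha\Big[p_\alpha\partial_{q_\alpha}
-\big(\lambda_\alpha f-d^2/4\big)q_\alpha\partial_{p_\alpha}\Big].
\end{equation}

\begin{lemma}\label{lem:poly}
{\rm(a)} Suppose that $m$ has exactly one non-zero entry, or exactly two non-zero
entries that both equal $2$. Then $DP=0$ has no non-zero solution $P\in\mathcal P_m$.

{\rm(b)} If $|m|\ge4$ and $\beta\in\R\setminus\{0\}$, then $(D+\beta)P=fq^m$ has no
solution $P\in\mathcal P_m$.
\end{lemma}

\begin{proof}
Let $P\ne0$ be a solution, and put $\beta=0$ in case (a). The coefficients of $P$
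solve a linear differential system with entire coefficients and entire right-hand
side. They are thus entire in $t$, and so they are Laurent polynomials in $z$.

Give a monomial that contains $z^j$ the \emph{height} $2j+\deg_p$. Let $N$ be the
largest height in $P$, and let $P_N$ and $P_{N-1}$ be the parts of height $N$ and
$N-1$. Put $\Delta=\sum_\alpha p_\alpha\partial_{q_\alpha}$ and
$\Lambda=\sum_\alpha\lambda_\alpha q_\alpha\partial_{p_\alpha}$. In $D+\beta$, the
part $\Delta-\eta z\Lambda$ raises the height by one, the part
$i\omega z\partial_z+\beta$ preserves it, and the rest lowers it. All terms of $fq^m$
have height at most $2$.

Assume that we are in case (a), or that $N\ge3$. We compare the terms of height $N+1$
and $N$, and then set $z=1$, which we indicate by a bar. With
$\theta=\Delta-\eta\Lambda$ we obtain $\bar P_N\ne0$ and
\begin{equation}\label{eq:top}
\theta\bar P_N=0,\qquad
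\theta\bar P_{N-1}+\Big[\frac{i\omega}2\big(N-p\cdot\partial_p\big)+\beta\Big]\bar P_N=0 .
\end{equation}
Choose $\nu_\alpha$ with $\nu_\alpha^2=-\eta\lambda_\alpha\ne0$, and let
$\zeta_\alpha^\pm=p_\alpha\pm\nu_\alpha q_\alpha$. Then
$\theta\zeta^\pm_\alpha=\pm\nu_\alpha\zeta_\alpha^\pm$, so $\theta$ is diagonal on the
monomials in the $\zeta_\alpha^\pm$. The derivation $p\cdot\partial_p$ sends
$\zeta_\alpha^\pm$ to $(\zeta_\alpha^++\zeta_\alpha^-)/2$. It therefore sends each
monomial to $|m|/2$ times itself, plus monomials whose eigenvalue is shifted by some
$\pm2\nu_\alpha$. Projecting the second equation in \eqref{eq:top} onto $\ker\theta$
along the range of $\theta$ gives
\begin{equation}\label{eq:indicial}
\frac{i\omega}2\Big(N-\frac{|m|}2\Big)+\beta=0 .
\end{equation}
The same argument applies to the height $-2j+\deg_p$, with $(z,\omega,\eta)$ replaced
by $(z^{-1},-\omega,-\eta)$.

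(a) By Eq.~\eqref{eq:indicial}, both heights are at most $|m|/2$ on every monomial of
$P$. Hence $\deg_pP\le|m|/2$. On the other hand,
$\nu_\alpha\ne\pm\nu_{\alpha'}$ for $\alpha\neq\alpha'$. For the stated $m$, a monomial
in $\ker\theta$ must therefore contain $\zeta_\alpha^+$ and $\zeta_\alpha^-$ equally
often. So all $m_\alpha$ are even, and $\bar P_N$ is a non-zero multiple of
$\prod_\alpha(p_\alpha^2-\nu_\alpha^2q_\alpha^2)^{m_\alpha/2}$. This has degree $|m|$
in $p$, a contradiction.

(b) Equation~\eqref{eq:indicial} is impossible for real $\beta\ne0$. Hence both heights
are at most $2$, that is, $2|j|+\deg_p\le2$. Splitting by the degree in $p$, we have
$P=P^{(0)}+P^{(1)}+P^{(2)}$, where $P^{(1)}$ and $P^{(2)}$ do not depend on $t$. The
terms of degree $3$ and $2$ in $p$ give
\[
\Delta P^{(2)}=0,\qquad\Delta P^{(1)}+\beta P^{(2)}=0,
\]
so $\Delta^2P^{(1)}=0$. Write $P^{(1)}=p\cdot B(q)$, with $B$ homogeneous of degree
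$k=|m|-1\ge3$. Then $p\cdot B(q+\tau p)$ is affine in $\tau$. Its coefficients of
$\tau^k$ and $\tau^{k-1}$ vanish, which means $p\cdot B(p)=0$ and $p\cdot B'(p)q=0$.
Differentiating the first identity in the direction $q$ and using the second gives
$q\cdot B(p)=0$. Thus $P^{(1)}=0$, and then $P^{(2)}=0$. The terms of degree $1$ in $p$
now give $\Delta P^{(0)}=0$. As $P^{(0)}$ is a multiple of $q^m$, it vanishes as well,
a contradiction.
\end{proof}

Let $\cS_\alpha$ be the complex solution space of Eq.~\eqref{eq:mathieu}, and let
$\cS=\prod_\alpha\cS_\alpha$. Let $\cF$ be the field of meromorphic functions of $t$
generated over $K$ by $E$, these solutions and their derivatives. It contains all
$u_\ell$, $a_\alpha$ and $b_\alpha$, including $a_0=1$ and $b_0=(1-E^2)/d$. It is a
Picard--Vessiot extension of $K$. Its Galois group $G$ consists of the automorphisms
that fix $K$ and commute with ${\rm d}/{\rm d}t$. By the standard theory
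\cite[Ch.~1]{vdPS}, the fixed field of $G$ is $K$, and the action on $E$ and on the
$\cS_\alpha$ identifies $G$ with an algebraic subgroup of
$\C^*\times\prod_\alpha{\rm SL}(\cS_\alpha)$.

The following observation connects $G$ with Lemma~\ref{lem:poly}. Let $F:\cS\to\cF$ be
a polynomial map, homogeneous of degree $m_\alpha$ on each $\cS_\alpha$, with
$g(F(q))=F(gq)$ for all $g\in G$. Then
\begin{equation}\label{eq:descent}
F(q)=P(q,\dot q)\quad\text{for some }P\in\mathcal P_m .
\end{equation}
Indeed, inverting the Wronskian matrices expresses the coordinates of a solution
$q_\alpha$ as $\cF$-linear forms in $q_\alpha$ and $\dot q_\alpha$. Hence there is a
unique polynomial $P$ with coefficients in $\cF$ that represents $F$. Applying $g$ to
its coefficients gives another one. By uniqueness, the coefficients are fixed by $G$
and lie in $K$.

\begin{lemma}\label{lem:galois}
$G=\C^*\times\prod_{\alpha=1}^s{\rm SL}(\cS_\alpha)$.
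\end{lemma}

\begin{proof}
A $G$-invariant complex polynomial on $\cS$ gives, through Eq.~\eqref{eq:descent}, a
solution of $DP=0$. So there is no non-zero invariant of any degree $m$ covered by
Lemma~\ref{lem:poly}(a).

A proper algebraic subgroup of ${\rm SL}_2(\C)$ preserves a line, permutes two lines,
or is finite \cite{Kovacic}. In the last two cases it has a non-constant homogeneous
invariant, which has just been excluded. If $G$ preserves a line
$\C q\subset\cS_\alpha$, then $\psi=\dot q/q$ lies in $K$ and solves
\[
i\omega z\,\frac{{\rm d}\psi}{{\rm d}z}+\psi^2=\frac{d^2}4-\lambda_\alpha f .
\]
At $z=\infty$ the right-hand side has a simple pole, whereas the left-hand side is
regular or has a pole of even order. Hence $G$ maps onto each ${\rm SL}(\cS_\alpha)$.

We next use the lemma of Goursat and Ribet, cf.\ Refs.~\cite{Kolchin,Katz}. A
subalgebra of a product of simple Lie algebras that maps onto each factor is the whole
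product, unless its image in some pair of factors is the graph of an isomorphism. In
our case such a graph is normalized by $G$, so two of the adjoint representations
would be isomorphic as $G$-modules. The adjoint representation of
${\rm SL}(\cS_\alpha)$ is self-dual and isomorphic to the space of quadratic forms on
$\cS_\alpha$. We would thus obtain an invariant of degree $(2,2)$, which is excluded.

So $G$ maps onto $\prod_\alpha{\rm SL}(\cS_\alpha)$, and taking commutators shows that
it contains this product. Its image in $\C^*$ is infinite, since no positive power of
$E$ has the period $2\pi/\omega$. Being algebraic, this image is all of $\C^*$.
\end{proof}

\begin{lemma}\label{lem:indep}
The iterated integrals $I_w$ are linearly independent over $\cF$.
\end{lemma}

\begin{proof}
We use Theorem~1 of Ref.~\cite{DDMS}. In the present setting it states that the
iterated integrals of a family $u_\ell\in\cF$ are linearly independent over $\cF$ if
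and only if no non-trivial finite $\C$-linear combination of the $u_\ell$ has a
primitive in $\cF$.

For $|m|\ge4$ let $M_m=\bigotimes_\alpha{\rm Sym}^{m_\alpha}\cS_\alpha$, and let the
factor $\C^*$ of $G$ act on it by the power $|m|-2$. The linear map
\[
\iota:\bigoplus_mM_m\to\cF,\qquad
\bigotimes_\alpha q_\alpha^{m_\alpha}\mapsto E^{|m|-2}f\,q^m ,
\]
commutes with $G$, and the $u_\ell$ are the images of a basis. The elements whose
image has a primitive in $\cF$ form a submodule. By Lemma~\ref{lem:galois} the $M_m$
are irreducible and pairwise non-isomorphic. If the submodule is non-zero, it
therefore contains some $M_m$.

The central element $g_0=(2,{\rm id},\dots,{\rm id})$ multiplies $M_m$ by
$2^{|m|-2}\ne1$ and fixes the constants. Hence, for $\mu\in M_m$, exactly one primitive
$J\mu$ of $\iota\mu$ satisfies $g_0J\mu=2^{|m|-2}J\mu$. By uniqueness, $J$ is linear and
commutes with $G$. Equation~\eqref{eq:descent} then applies to
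\[
F(q)=E^{2-|m|}\,J\Big(\bigotimes_\alpha q_\alpha^{m_\alpha}\Big).
\]
Differentiating $E^{|m|-2}F$ shows that the resulting $P\in\mathcal P_m$ solves
$(D+\beta)P=fq^m$ with $\beta=-d(|m|-2)/2\neq0$. This contradicts
Lemma~\ref{lem:poly}(b).
\end{proof}

\subsection{Removing the initial conditions}

We can now recombine the terms of the response into sums that no longer involve $\xi$.

\begin{lemma}\label{lem:sum}
Let $r\ge2$, and let $k_1,\dots,k_r$ be non-zero real numbers. For oriented edges
$e_1,\dots,e_r$ put $\kappa_l=\sum_{i\le l}k_i\delta_{e_i}$. Then
\begin{equation}\label{eq:Sigma}
\Sigma(k_1,\dots,k_r)=\sum_{e_1,\dots,e_r:\ \kappa_r=0}
\big(\delta_{e_2}^TQ\,\delta_{e_1}\big)\prod_{l=1}^rA_{e_l}
\prod_{l=3}^r\big(\delta_{e_l}\cdot\kappa_{l-1}\big)
\end{equation}
is shared.
\end{lemma}

\begin{proof}
The averages in Eq.~\eqref{eq:series} are polynomials in the $a_\alpha$ and $b_\alpha$
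with constant coefficients, so they lie in $\cF$. By Lemma~\ref{lem:indep}, applied to
the coefficient of $\sigma^{2+\|w\|}$, the function
$\langle[X_w(y_2\circ\Phi_t)](\xi,0)\rangle$ is shared for every word $w$. By
Lemma~\ref{lem:galois}, some $g\in G$ fixes $E$ and sends $(a_\alpha,b_\alpha)$ to
$(-b_\alpha,a_\alpha)$ for all $\alpha\ge1$. We apply $g$ and then set $t=0$. This shows
that $\langle[X_w\tilde y](\xi,0)\rangle$ is shared, where
\[
\tilde y(x,v)=y_2\big(\Pi_0x+(1-\Pi_0)v\big).
\]

Let $k\ge4$ be even. Up to the non-zero coefficient of $V_k$ in Eq.~\eqref{eq:vec}, the
sum of the $H_\ell$ with $(|j|,|j'|)=(k,0)$ is $V_k(x)$, and the sum of those with
$(|j|,|j'|)=(k-1,1)$ is $v\cdot\nabla V_k(x)$. The operator belonging to the first sum
is $-\nabla V_k(x)\cdot\partial_v$. The operator belonging to the second acts on
functions of $x$ as $\nabla V_k\cdot\nabla$. We apply two operators of the first kind
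to $\tilde y$, and then $r-2$ of the second kind. Since $\Pi_0\nabla V_k=0$, it follows
that
\begin{equation}\label{eq:M}
\Big\langle(\nabla V_{U_r}\cdot\nabla)\cdots(\nabla V_{U_3}\cdot\nabla)
\big[\nabla V_{U_2}^T\,Q\,\nabla V_{U_1}\big](\xi)\Big\rangle
\end{equation}
is shared whenever each $U_l$ is an even power of degree at least $4$. The expression
is multilinear and vanishes if some $U_l$ is constant. As $\xi$ is bounded, it is
shared for all even entire functions with $U_l''(0)=0$.

Choose real numbers $k_1',\dots,k_r'$ that are linearly independent over $\mathbb Q$
modulo the rational span of the $k_l$. For a large parameter $\rho$, take
\[
U_l(\vartheta)=\cos(\rho k_l\vartheta)-(k_l/k_l')^2\cos(\rho k_l'\vartheta).
\]
The first cosine contributes $\sum_eA_e\exp(i\rho k_l\delta_e\cdot x)$ to $V_{U_l}$. The
terms of \eqref{eq:M} that use the first cosine for every $l$ add up to
\[
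(-\rho^2)^{r-1}k_1\cdots k_r\sum_{e_1,\dots,e_r}
\big(\delta_{e_2}^TQ\,\delta_{e_1}\big)\prod_{l=1}^rA_{e_l}
\prod_{l=3}^r\big(\delta_{e_l}\cdot\kappa_{l-1}\big)\,
\big\langle e^{i\rho\,\kappa_r\cdot\xi}\big\rangle .
\]
Each of the finitely many other terms is a constant times
$\rho^{2r-2}\langle e^{i\rho\,\kappa\cdot\xi}\rangle$, where $\kappa\ne0$ by the choice
of the $k_l'$. Since $\xi$ has a density, the Riemann--Lebesgue lemma gives
$\langle e^{i\rho\,\kappa\cdot\xi}\rangle\to0$ for every $\kappa\ne0$. Dividing by
$(-\rho^2)^{r-1}k_1\cdots k_r$ and letting $\rho\to\infty$ leaves
Eq.~\eqref{eq:Sigma}.
\end{proof}

\subsection{Recovering the edges}

For a list $\mathbf e=(e_1,\dots,e_M)$ of oriented edges, with repetitions allowed,
consider the Gram matrix
\begin{equation}
\Gamma_{ij}(\mathbf e)=\sqrt{A_{e_i}A_{e_j}}\;\delta_{e_i}\cdot\delta_{e_j}.
\end{equation}
Its diagonal entries are $2A_{e_i}$. A monomial in the entries of $\Gamma$ defines a
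multigraph on the labels $1,\dots,M$, with one edge or loop for each factor. We call
the monomial \emph{connected} if this multigraph is connected.

\begin{lemma}\label{lem:gram}
For every $M\ge1$ and every connected monomial $\pi$, the sum
\begin{equation}\label{eq:gram}
\sum_{\mathbf e}\big(\delta_{e_1}^TQ\,\delta_{e_1}\big)\,A_{e_1}^2
\Big(\prod_{i=1}^MA_{e_i}\Big)\,\pi\big(\Gamma(\mathbf e)\big)
\end{equation}
is shared.
\end{lemma}

\begin{proof}
If a label has odd degree, reversing its edge shows that the sum is zero. Otherwise the
multigraph has an Euler circuit $i_2,i_3,\dots,i_N$ with $i_2=i_N=1$, and
\begin{equation}\label{eq:euler}
\pi\big(\Gamma(\mathbf e)\big)=\prod_{l=3}^NA_{e_{i_l}}\,
\delta_{e_{i_l}}\cdot\delta_{e_{i_{l-1}}} .
\end{equation}
Put $i_1=1$, and let $l(i)$ be the last position at which the label $i$ occurs. Let
$\tau>0$ be transcendental. We apply Lemma~\ref{lem:sum} with $r=N+M$ and $k_l=\tau^l$
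for $l\le N$. The last $M$ positions are assigned to the labels, in the order of
decreasing $l(i)$. This \emph{closing position} of the label $i$ carries the number
$-\sum_{l\le N:\,i_l=i}\tau^l$.

Since $\tau$ is transcendental, $\kappa_r=0$ holds exactly when every position $l\le N$
carries the same oriented edge as the closing position of $i_l$. The sum
\eqref{eq:Sigma} thus runs over all lists $\mathbf e$, with one edge for each label, and
is a polynomial in $\tau$. It is shared for infinitely many $\tau$, so its coefficients
are shared.

Consider the factors of the last product in Eq.~\eqref{eq:Sigma}. For $3\le l\le N$, the
factor at position $l$ has degree at most $l-1$ in $\tau$, and its coefficient of
$\tau^{l-1}$ is $\delta_{e_{i_l}}\cdot\delta_{e_{i_{l-1}}}$. When the label $i$ is
closed, all powers above $\tau^{l(i)}$ have already been cancelled. The factor at this
position therefore has degree $l(i)$ and leading coefficient $|\delta_{e_i}|^2=2$. Now
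take the coefficient in $\Sigma$ of the power of $\tau$ given by the sum of these degree
bounds. By Eq.~\eqref{eq:euler} it equals $2^M$ times the sum \eqref{eq:gram}.
\end{proof}

The final step is a root-system form of Whitney's theorem on line graphs
\cite{Whitney,CGSS}, for which we include the short argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vectors $\delta_e$ span $\mathbf 1^\perp$, so $\delta_e^TQ\,\delta_e>0$ for some
edge. List every undirected edge of $\bA$ once, in either orientation, beginning with
such an edge. Call the list $(e_1,\dots,e_M)$ and its Gram matrix $\Gamma^0$. Edges
with a common node have a non-zero inner product. As $\bA$ is connected, there is a
connected monomial $\pi_0$ with $\pi_0(\Gamma^0)\ne0$.

Lists of length $M$ in the two networks have only finitely many Gram matrices. Choose
a polynomial $\chi$ that equals $1$ at $\Gamma^0$ and $0$ at all the others. Every
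monomial of $\pi_0\chi$ is connected. By Lemma~\ref{lem:gram}, after division by a
non-zero factor that depends only on $\Gamma^0$, the sum
\[
\sum_{\mathbf e:\ \Gamma(\mathbf e)=\Gamma^0}\delta_{e_1}^TQ\,\delta_{e_1}
\]
is shared. It is positive for $\bA$. Hence $\bA'$ has a list $(e_1',\dots,e_M')$ with
Gram matrix $\Gamma^0$. Corresponding edges have equal weights, and
$\delta_{e_i}\mapsto\delta_{e_i'}$ extends to a linear isometry $O$ defined on
$\mathbf 1^\perp$.

For $j\ge2$, the vector $\epsilon_1-\epsilon_j$ is an integer combination of the
$\delta_{e_i}$. Its image is an integer vector with sum zero and squared length $2$, so
it has the form $\epsilon_{a(j)}-\epsilon_{b(j)}$. Any two of these images have inner
product $1$. Thus for $j\ne k$ exactly one of $a(j)=a(k)$ and $b(j)=b(k)$ holds. If
$a(j)=a(k)\ne a(l)$, then $b(j)=b(l)=b(k)$, which is impossible. So either all $a(j)$
coincide or all $b(j)$ do.

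Replacing $O$ by $-O$ if necessary, we may assume the former, and we call the common
value $b(1)$. Then $b$ is injective and
$O(\epsilon_i-\epsilon_j)=\epsilon_{b(i)}-\epsilon_{b(j)}$. Consequently $b$ maps every
edge of $\bA$ to an edge of $\bA'$ of the same weight. Exchanging the two experiments
shows that both networks have equally many nodes and equally many edges. Hence $b$ is an
isomorphism.
\end{proof}

The proof used the sine only through the fact that no coefficient in
Eq.~\eqref{eq:vec} vanishes. It applies equally to any fixed bounded odd analytic
coupling function with unit slope whose odd Taylor coefficients are all non-zero, such as
$\tanh$.

\section{Results for finite data}\label{sec:results}

We now ask how much of the response is needed. This section concerns the standard
experiment with fixed $d,h,\omega>0$. Solutions of Eq.~\eqref{eq:dyn} exist for all times
and depend analytically on time, initial data and parameters. Since the integrals in
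Eq.~\eqref{eq:resp} are over compact sets, $\cA$ is real analytic in $T$, $\sigma$ and
the entries of $\bA$. Both corollaries below also hold for $y=1-R^2$, with the same
proofs.

\subsection*{Unweighted graphs}

\begin{corollary}\label{cor:one}
For all but countably many $\sigma>0$, and then for all but countably many $T>0$, the
single number $\cA(T,\sigma)$ is different for any two non-isomorphic connected
unweighted graphs with at least two nodes.
\end{corollary}

\begin{proof}
Fix a non-isomorphic pair. By Theorem~\ref{thm:main} there is a $T_1$ at which
$\cA-\cA'$ is a non-zero analytic function of $\sigma$. For $\sigma$ outside its
countable zero set, $\cA-\cA'$ is a non-zero analytic function of $T$, which again has
countably many zeros. There are only countably many pairs of graphs.
\end{proof}

For such $\sigma$ and $T$, the height of the resonance spectrum of Ref.~\cite{BST} at the
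chosen frequency, computed for Kuramoto coupling, characterizes the graph.

\subsection*{Weighted networks}

\begin{corollary}\label{cor:finite}
Fix $n\ge2$. For almost every choice of $n(n-1)+1$ points
$(T_l,\sigma_l)\in(0,\infty)^2$, the values $\cA(T_l,\sigma_l)$ determine every network on
$n$ nodes, among all such networks, up to isomorphism. Moreover, for each such choice and
any $c_1,c_2>0$ there are $C,\gamma>0$ such that
\begin{equation}\label{eq:holder}
\min_{\mathbf P}\big\|\bA-\mathbf P\bA'\mathbf P^T\big\|
\le C\max_l\big|\cA(T_l,\sigma_l)-\cA'(T_l,\sigma_l)\big|^\gamma
\end{equation}
for all networks $\bA,\bA'$ on $n$ nodes with algebraic connectivity at least $c_1$ and
weights at most $c_2$. The minimum runs over permutation matrices.
\end{corollary}

\begin{proof}
Sontag's theorem \cite[Theorem~2]{Sontag} concerns an analytic function of $r$ parameters
and of an input from a connected analytic manifold. It states that almost every set of
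$2r+1$ inputs separates all pairs of parameter values that are separated by some input.
Take the $r=n(n-1)/2$ weights as parameters and $(T,\sigma)$ as the input, and apply
Theorem~\ref{thm:main}.

The pairs of networks in the second claim form a compact semi-algebraic set. The minimum
and the maximum in Eq.~\eqref{eq:holder} are continuous subanalytic functions on this set,
and the former vanishes wherever the latter does. Under these hypotheses
Eq.~\eqref{eq:holder} is the \L ojasiewicz inequality \cite[Theorem~6.4]{BM}.
\end{proof}

\subsection*{Order of the non-linearity}

At leading order in $\sigma$,
\begin{equation}
\cA(T,\sigma)=\frac{\sigma^2}3\sum_{\alpha\ge0}({\rm rank}\,\Pi_\alpha)
\int_0^Ta_\alpha(t)^2\,{\rm d}t+O(\sigma^4).
\end{equation}
This term depends only on the Laplacian spectrum, and for linear coupling it is the whole
response. Adding any fixed number of further orders is not enough either. We show this
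with the graphs that also limit quantum invariants \cite{Alzaga}.

\begin{proposition}\label{prop:order}
For every $k\ge1$ there are two non-isomorphic connected unweighted graphs on $O(k)$ nodes
whose responses satisfy $\cA-\cA'=O(\sigma^{k+1})$ as $\sigma\to0$, for all $d$, $h$,
$\omega$ and $T$.
\end{proposition}

\begin{proof}
Consider sums of the form
\[
F_i(x)=\sum_\psi\ \prod_{\{u,v\}\in\mathcal T}A_{\psi(u)\psi(v)}\ \prod_ux_{\psi(u)}^{j_u},
\]
where $\mathcal T$ is a rooted tree with exponents $j_u\ge0$ on its vertices, and $\psi$
runs over all maps from these vertices to the nodes that send the root to $i$. The span of
these sums is closed under products and under $F_i\mapsto\sum_jA_{ij}F_j$. By induction
using Eq.~\eqref{eq:dyn}, it contains every homogeneous part, in $x=\phi(0)$, of every time
derivative of $\phi_i$ at $t=0$, and hence also those of $\phi_i^2$. The coefficients do
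not depend on the graph.

For independent and identically distributed $\xi_i$, the moment--cumulant formula writes
$\langle\xi_{i_1}\cdots\xi_{i_j}\rangle$ as a fixed combination of products of Kronecker
deltas. For $j\le k$, every Taylor coefficient in $T$ of the $\sigma^j$ term of $\cA$ is
therefore a fixed combination of homomorphism counts. The counted graphs arise from trees by
identifications among at most $k$ vertices. Loops make the count zero, and multiple edges can
be merged. Deleting the identified vertices leaves a forest, so the treewidth is at most
$k+1$.

Two graphs that satisfy the same sentences of counting logic with $k+2$ variables admit
equally many homomorphisms from every graph of treewidth at most $k+1$ \cite{Dvorak}. The
construction of Cai, F\"urer and Immerman gives non-isomorphic pairs of this kind on $O(k)$
nodes \cite{CFI}; see Ref.~\cite{Neuen} for the uncoloured version. Joining one new node to
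all others makes both graphs connected and preserves these properties. As the coefficients of
$\sigma^j$ are analytic in $T$, they agree for all $T$.
\end{proof}

\section{Summary and Conclusions}\label{sec:conclusions}

We determined what the global probing proposed in Ref.~\cite{BST} reveals about a connected
undirected network of identical damped oscillators. With linear coupling, the standard
response depends on the Laplacian spectrum alone. With Kuramoto coupling, its dependence on
time and initial spread determines all edges and weights, up to a relabelling of the nodes.
This holds for every modulation frequency and every positive depth, whether or not a mode
becomes unstable. The modulation makes the terms of the non-linear response independent, and
these terms in turn encode the Gram matrix of the edges.

Finitely many generic values of the response suffice for a given network size, and on the
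compact families of Corollary~\ref{cor:finite} the network depends H\"older continuously on
them. We have no quantitative control of the constants. Proposition~\ref{prop:order} shows
that some networks on $n$ nodes differ only at an order in $\sigma$ that is at least
proportional to $n$.

Several questions remain open. We do not know the smallest order that suffices for all
networks of a given size, or whether a bounded order suffices for typical ones. Our proof
needs $h>0$ and $d>0$, but we have not shown that uniqueness fails otherwise. Directed
networks and unequal inertia are not covered.

\appendix
\section{Non-identical oscillators}\label{app:het}

If the waveform of the modulation can be chosen freely, natural frequencies and damping
coefficients may be arbitrary and unknown. Consider
\begin{equation}\label{eq:het}
\ddot\phi_i+d_i\dot\phi_i=\Omega_i-f(t)\sum_jA_{ij}\sin(\phi_i-\phi_j),
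\end{equation}
with the same initial conditions and response as before.

\begin{theorem}\label{thm:het}
Let two experiments follow Eq.~\eqref{eq:het}, each with its own real constants $d_i$ and
$\Omega_i$, and let $T_0,\sigma_0,h_0>0$. Suppose that their responses agree for $0<T<T_0$
and $0<\sigma<\sigma_0$, for every continuous $f$ on $[0,T_0]$ with $|f-1|<h_0$. Then the two
networks are isomorphic.
\end{theorem}

\begin{proof}
For continuous $u$ and $f=1+hu$, the average $\langle y(\phi(t))\rangle$ is a real analytic
function of $h\in\R$. It is shared for small $|h|$, and thus for all $h$. Hence it is shared
for every continuous $f$.

Now let $u$ be continuous on $[0,1]$, and take $f(t)=\varepsilon^{-2}u(t/\varepsilon)$ on
$[0,\varepsilon]$, where $\varepsilon<T_0$. Then $\psi(\tau)=\phi(\varepsilon\tau)$ obeys
\[
\psi_i''+\varepsilon d_i\psi_i'=\varepsilon^2\Omega_i-u(\tau)\sum_jA_{ij}\sin(\psi_i-\psi_j),
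\]
with $\psi(0)=\sigma\xi$ and $\psi'(0)=0$. As $\varepsilon\to0$, the solution converges
uniformly in $\tau\in[0,1]$ and in the bounded vector $\xi$. So
$\langle y(\psi(\tau))\rangle$ is also shared for the equation with $\varepsilon=0$.

Finally, choose $u$ such that $u(1-e^{-t})=e^{2t}(1+\sin t)$ for $0\le t\le1$. Then
$t\mapsto\psi(1-e^{-t})$ solves Eq.~\eqref{eq:dyn} with $d=h=\omega=1$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
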